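\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\WC}{\mathsf{WC}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\randMech}{\textsc{RandMech}}
\newcommand{\Split}{\textsc{Split}}

\title{Strategyproofness in Expectation with Ex-Post Welfare Guarantees\\ under Friends Appreciation Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
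We study welfare maximization with strategic agents in Hedonic Games with Friends Appreciation ($\FA$) preferences, where each of $n$ agents values a friend at $1$ and an enemy at $-1/n$. A random split of the agents is strategyproof and gives a $4$-approximation in expectation, but it may return a worthless partition. Flammini, Fomenko, and Varricchio obtained a $(4+o(1))$-approximation on every run, at the cost of weakening strategyproofness to non-obvious manipulability. Among strategyproof mechanisms, the best known ratio that holds on every run is $n$.

We give a polynomial-time mechanism that is strategyproof in expectation and \emph{all} of whose possible outcomes are $(4+o(1))$-approximations. All of them are $(1+o(1))$-approximations when the average number of friends is $o(1)$ or $\omega(\log^3 n)$. When this average is constant, no mechanism that is strategyproof in expectation guarantees better than $2\sqrt2-1-o(1)$ on every run. We also improve the expected ratio of $4$: our mechanism achieves $15/4+o(1)$, and a universally strategyproof mechanism, which has no guarantee on every run, achieves $10/3+o(1)$. Finally, we give a deterministic strategyproof mechanism whose ratio is constant whenever the average number of friends is bounded.
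\end{abstract}

\section{Introduction}
In a Hedonic Game (HG)~\cite{DG80}, agents are divided into coalitions and each of them cares only about who shares her own. Under \emph{friends appreciation} ($\FA$) preferences~\cite{DBHS06}, an agent first wants as many friends as possible, and then as few enemies as possible. The standard encoding gives value $1$ to a friend and $-1/n$ to an enemy. A designer who wants to maximize the social welfare must ask the agents who their friends are, and the agents may lie.

Flammini, Kodric, and Varricchio~\cite{FKV22} proposed two \emph{strategyproof} (SP) mechanisms for this problem. The first returns the weakly connected components of the friendship graph and has ratio $n$. The second, \randMech, splits the agents at random into two sides and returns the components of each side. Its expected ratio is $4$, but a single run can be arbitrarily bad: if only one friendship is declared, the welfare is $0$ with probability $1/2$. Flammini, Fomenko, and Varricchio~\cite{FFV25} replaced the random split by a locally optimal one. This gives a $(4+o(1))$-approximation with certainty, while the incentive guarantee drops to \emph{non-obvious manipulability} (NOM)~\cite{TM20}, which only compares an agent's best and worst cases over the declarations of the others.

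The comparison of the last two mechanisms raises a question. \emph{Must truth-telling cease to be a dominant strategy if the designer wants to be certain of a good partition?} A partition is typically formed once, so a designer may well accept a lottery that makes the agents truthful and still refuse any risk to the welfare. Simply discarding the bad draws of \randMech\ does not work, because the agents can then influence which draws are discarded (Example~\ref{ex:retry}).

\paragraph{Our Contribution.}
We answer the question in the negative for agents who maximize expected utility. We give a polynomial-time mechanism that is SP in expectation and has \emph{ex-post} ratio $4+o(1)$, meaning that every partition it can return meets this ratio (Theorem~\ref{thm:main}). This matches the welfare guarantee of~\cite{FFV25}. To our knowledge, the best previous ex-post ratio under any form of strategyproofness was $n$. The ex-post ratio of our mechanism tends to $1$ if the number $f$ of friendships is $o(n)$ or $\omega(n\log^3 n)$, whereas the two bisection-based mechanisms above lose a factor of about $2$ even when everybody likes everybody.

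We next go below $4$ in expectation. The same mechanism has expected ratio $15/4+o(1)$ (Theorem~\ref{thm:exp}). If no ex-post guarantee is required, a universally SP mechanism achieves $10/3+o(1)$ (Theorem~\ref{thm:univ}). On the negative side, SP in expectation forces an ex-post ratio of at least $2\sqrt2-1-o(1)$, already for $f=\Theta(n)$ (Theorem~\ref{thm:lower}).

Lastly, we revisit the sparse instances on which the known deterministic SP mechanism fails. We give a deterministic SP mechanism with ratio $\max\{4/3,\,16f/(n-3)\}$ for $n\ge4$ (Theorem~\ref{thm:det}). Whether a deterministic SP mechanism can have a constant ratio on all instances remains open.

\paragraph{Related Work.}
The closest works are~\cite{FKV22,FFV25}, and we use their three mechanisms described above as building blocks. The former also obtains a ratio arbitrarily close to $4$ with high probability, and a lower bound of $2$ for deterministic SP mechanisms. The latter also shows that maximizing the welfare is NP-hard and compatible with NOM. In general additively separable HGs, SP rules out any bounded ratio~\cite{FKMZ21}, and NOM has been studied there and in group activity selection~\cite{FeFV25,FV26}. Elkind, Flammini, and Varricchio~\cite{EFV25} use a lottery involving the partition into components to approximate the egalitarian welfare under $\FA$, without incentive constraints.

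Truthfulness in expectation has been combined with guarantees on every run in scheduling with payments~\cite{AT01} and in fair division~\cite{BFM26}. We borrow two general ideas. The first, due to Nissim, Smorodinsky, and Tennenholtz~\cite{NST12}, is to outweigh small gains from lying by a strict incentive to tell the truth. Their strictly truthful component ignores the objective, which an ex-post guarantee does not allow, so we build the strict incentive into the random split itself. The second is to let a random sample of the agents make a choice on behalf of the rest, as in random sampling auctions~\cite{GHKSW06}. Here the sampled agents remain affected by that choice, and we have to control by how much.

\section{Preliminaries}

\paragraph{Friends Appreciation and Social Welfare.}
Let $\agents=\{1,\dots,n\}$. Agent $i$ has a set of friends $F_i\subseteq\agents\setminus\{i\}$, and the remaining agents form her set of enemies $E_i$. Her utility for a coalition $C\ni i$ is
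$u_i(C)=|C\cap F_i|-|C\cap E_i|/n$.
The social welfare $\SW(\pi)$ of a partition $\pi$ of $\agents$ is the sum of the utilities, and $\opt$ is its maximum.

\paragraph{Graph Representation.}
Each agent $i$ declares a set of friends $D_i\subseteq\agents\setminus\{i\}$. The \emph{friendship graph} $G$ of the profile $\dd=(D_1,\dots,D_n)$ has an arc $(i,j)$ for each $j\in D_i$, and $f$ denotes its number of arcs. Connectivity, components, and neighbors always refer to the underlying undirected graph. We write $N(j)$ for the set of neighbors of $j$ and $\deg(j)\le 2n$ for the number of arcs incident to $j$. An agent is \emph{active} if she has a neighbor, and $t(\dd)\le 2f$ is the number of active agents. We denote by $\WC(\dd)$ the partition into the components of $G$.

As usual, the welfare of a mechanism is measured on the declared profile. If $f_\pi$ arcs lie within the coalitions of $\pi$, then
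\begin{equation}\label{eq:sw}
\SW(\pi)=f_\pi\Bigl(1+\frac1n\Bigr)-\frac1n\sum_{C\in\pi}|C|(|C|-1)\,.
\end{equation}
Clearly $\opt\le f$.

\paragraph{Strategyproofness and Approximation.}
A mechanism maps each profile to a distribution over partitions. We assume that it can toss coins with rational biases.

\begin{definition}[Strategyproofness]
A mechanism is \emph{SP in expectation} if, for every $i$, $F_i$, and declarations $\dd_{-i}$ of the others, declaring $D_i=F_i$ maximizes the expected utility of $i$. A deterministic mechanism with this property is \emph{SP}. A fixed lottery over deterministic SP mechanisms is \emph{universally SP}.
\end{definition}

\begin{definition}[Expected and Ex-Post Ratio]
A mechanism has \emph{expected ratio} $\rho$ if $\E[\SW]\ge\opt/\rho$ on every profile. It has \emph{ex-post ratio} $\rho$ if, on every profile, each partition $\pi$ returned with positive probability satisfies $\SW(\pi)\ge\opt/\rho$.
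\end{definition}

Asymptotic notation refers to $n\to\infty$ and is uniform over the profiles under consideration.

\subsection{Preliminary Results on Connected Coalitions}

\begin{lemma}\label{lem:welfare}
If all coalitions of $\pi$ have size at most $s$, then $\SW(\pi)\ge f_\pi-s$. If they are also connected, then $\SW(\pi)\ge f_\pi(1-\frac{s-1}{n})$. In particular,
\[
\SW(\WC(\dd))\ge\max\{f-n,\ f(1-f/n),\ f(1-t(\dd)/n)\}\,.
\]
\end{lemma}
\begin{proof}
The sum in~\eqref{eq:sw} is at most $s\sum_C(|C|-1)$. The latter sum is at most $n$, and it is at most $f_\pi$ for connected coalitions. A component of $G$ has at most $\min\{f,t(\dd)\}+1$ agents.
\end{proof}

The approximation mechanism of~\cite{FFV25} computes in polynomial time a partition $\pi$ into connected coalitions of size at most $\lceil n/2\rceil$ with $f_\pi\ge\frac{n-2}{2n-1}f$. Taking the better of this partition and $\WC(\dd)$, and applying Lemma~\ref{lem:welfare}, gives the following.

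\begin{lemma}[From~\cite{FFV25}]\label{lem:fallback}
A partition $\varphi(\dd)$ with $\SW(\varphi(\dd))\ge\max\{(\frac14-\frac1n)f,\ f-n\}$ can be computed in deterministic polynomial time.
\end{lemma}

We will measure the cost of a lie through the next notion.

\begin{definition}[Domination]
Let $C,C'$ contain $i$. We say that $C$ \emph{dominates} $C'$ for $i$ if $C'\cap F_i\subseteq C\cap F_i$ and, in case these two sets are equal, $C\subseteq C'$.
\end{definition}

Suppose that $C$ dominates $C'$. Let $k$ be the number of friends of $i$ in $C\setminus C'$, and $k'$ the number of her enemies in $C'\setminus C$. Moving from $C$ to $C'$ removes no enemy if $k=0$, and at most $|C\cap E_i|$ enemies otherwise. Hence
\begin{equation}\label{eq:dom}
u_i(C)-u_i(C')\ \ge\ k\Bigl(1-\frac{|C\cap E_i|}{n}\Bigr)+\frac{k'}{n}\ \ge\ 0\,.
\end{equation}

\begin{lemma}\label{lem:dom}
Let $G$ be the graph of a profile in which $i$ is truthful, and let $G'$ result from a change in her declaration. If $S$ dominates $S'$ for $i$, then her component $C$ in $G[S]$ dominates her component $C'$ in $G'[S']$.
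\end{lemma}
\begin{proof}
We have $C'\cap F_i\subseteq S'\cap F_i\subseteq S\cap F_i=C\cap F_i$. Suppose that equality holds throughout, so that $S\subseteq S'$. An arc of $G[S]$ declared by $i$ then has both endpoints in $C'$. Any other arc of $G[S]$ belongs to $G'[S']$, so it has both or neither of its endpoints in $C'$. Since $i\in C'$, we get $C\subseteq C'$.
\end{proof}

With $S=S'$, this recovers the facts from~\cite{FKV22} that $\WC$ is SP and that \randMech\ is universally SP. Throughout, \randMech\ assigns sides by independent fair coins.

\section{A strategyproof mechanism with an ex-post guarantee}\label{sec:main}

Let us first see why the obvious repair of \randMech\ fails.

\begin{example}\label{ex:retry}
Let $n\ge15$, and repeat \randMech\ until the welfare is at least $f/5$. Suppose that $i$ and $j$ like each other, and that there are two further disjoint arcs on four other agents. A draw is accepted exactly when it keeps some arc, so $i$ is with $j$ with probability $\frac{1/2}{7/8}=\frac47$. Now let $i$ also declare an inactive agent as a friend. A draw is then accepted exactly when it keeps at least two arcs, and the probability rises to $\frac{1/2}{3/4}=\frac23$. The false friend costs at most $1/n$, so the lie is profitable.
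\end{example}

Our plan is to make every lie cost more than the repair of bad draws can return. This requires bad draws to be rare, which is false when there are few arcs. We therefore use $\WC$ on very sparse profiles and move gradually to a random split as more agents become active. On dense profiles we move on to a very unbalanced split, which cuts few arcs. The agents can influence both transitions, and most of the proof shows that it does not pay to do so.

We use the parameters
\[
L=\lceil\log_2n\rceil,\qquad \varepsilon=\frac1L,\qquad \beta=\frac1{L^2},\qquad \delta=L^{-1/4},\qquad \theta=\frac{16n}{\beta}\,.
\]

\paragraph{The subroutine \Split.}
First, \Split\ draws a \emph{seed}, whose parts are independent of each other and of the profile:
\begin{itemize}[nosep]
\item each agent independently joins the \emph{sample} $R$ with probability $\varepsilon$, joins the set $B$ of \emph{followers} with probability $\beta$, and joins neither otherwise (so $R\cap B=\emptyset$);
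\item each agent $j$ receives an independent fair bit $x_j$;
\item a \emph{leader} $a$ is chosen uniformly from $\agents$.
\end{itemize}
Let $j^*=a$ if $j\in B\cap D_a$, and $j^*=j$ otherwise. We define two colorings of the agents:
\[
\sigma^0(j)=x_{j^*}\,,\qquad\qquad
\sigma^1(j)=\begin{cases}x_{j^*}&\text{if } j^*\in R,\\ 1&\text{otherwise.}\end{cases}
\]
In both, the followers named by the leader take her color. Note that $\sigma^1(j)\ge\sigma^0(j)$ for all $j$.

The \emph{balanced} partition $\pi^0$ consists of the components of the two color classes of $\sigma^0$. The \emph{unbalanced} partition $\pi^1$ consists of the components of class $1$ of $\sigma^1$, together with class $0$ (if nonempty) as a single coalition. With $f_R=\sum_{j\in R}|D_j|$, \Split\ returns $\pi^1$ with probability
\[
\mu=\min\{1,\max\{0,f_R/\theta-1\}\}\,,
\]
and returns $\pi^0$ otherwise.

\paragraph{The mechanism.}
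Define
\[
\lambda(t)=\min\Bigl\{1,\ \frac1{48}\sum_{s=t+1}^{\lfloor n/4\rfloor}\frac1s\Bigr\},
\qquad\qquad
\gamma(f)=\begin{cases}\frac14-\delta&\text{if } f<64nL^3,\\ 1-25\varepsilon&\text{otherwise.}\end{cases}
\]
The function $\lambda$ vanishes for $t\ge\lfloor n/4\rfloor$ and satisfies
\begin{equation}\label{eq:slope}
0\le\lambda(t_1)-\lambda(t_2)\le\frac{t_2-t_1}{48(t_1+1)}\qquad\text{for } t_1\le t_2\,.
\end{equation}

\begin{mechanism}\label{mech:main}
With probability $\lambda(t(\dd))$, return $\WC(\dd)$. Otherwise, run \Split\ to obtain a partition $\pi$. Return $\pi$ if $\SW(\pi)\ge\gamma(f)f$, and return $\varphi(\dd)$ if not.
\end{mechanism}

We call the substitution of $\varphi(\dd)$ the \emph{repair step}. We assume that $n$ exceeds a sufficiently large absolute constant, which we have not optimized; for smaller $n$ the mechanism just returns $\WC(\dd)$. Put $\kappa=e^{-48}/10$. If $f<\kappa n$, then $t(\dd)+1\le e^{-48}n/4$, so the harmonic sum above is at least $48$ and $\lambda(t(\dd))=1$.

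\begin{theorem}\label{thm:main}
Mechanism~\ref{mech:main} runs in polynomial time, is SP in expectation, and has ex-post ratio $4+o(1)$. Its ex-post ratio is $1+o(1)$ on profiles with $f=o(n)$ and on profiles with $f\ge64n\lceil\log_2n\rceil^3$.
\end{theorem}

We first record that the repair step is rare. The proof uses standard concentration inequalities and is given in Appendix~\ref{app:rare}.

\begin{lemma}\label{lem:rare}
Let $f\ge\kappa n$. With probability at least $1-n^{-5}$ over the seed, all of the following hold:
\begin{enumerate}[label=(\alph*),nosep]
\item $f_{\pi^0}\ge(\frac12-\delta)f$, and each color class of $\sigma^0$ has at most $(\frac12+\delta)n$ agents;
\item if $\mu>0$, then $\SW(\pi^1)\ge(1-25\varepsilon)f$;
\item if $f\ge64nL^3$, then $\mu=1$.
\end{enumerate}
In this event, the output of \Split\ has welfare at least $\gamma(f)f$.
\end{lemma}

For the rest of the section, fix an agent $i$, the declarations of the others, and a lie $D\ne F_i$. Let $\dd$ and $\dd'$ be the profiles in which $i$ declares $F_i$ and $D$, respectively. Primed quantities refer to $\dd'$. Let $h=|F_i\setminus D|$ be the number of friends that she hides. We run \Split\ on both profiles with the same seed. For $b\in\{0,1\}$, let $C_b$ and $C'_b$ be the coalitions of $i$ in $\pi^b$ under $\dd$ and $\dd'$, and put
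\[
\ell=\min_{b\in\{0,1\}}\bigl(u_i(C_b)-u_i(C'_b)\bigr)\,.
\]
The leader and the followers are there to make $\E[\ell]$ strictly positive.

\begin{lemma}\label{lem:slack}
For every seed and both values of $b$, the coalition $C_b$ dominates $C'_b$. Moreover,
\[
\E[\ell]\ge\frac{\varepsilon\beta h}{8n}\qquad\text{and}\qquad \E[\ell]\ge\frac{\varepsilon\beta}{4n^2}\,.
\]
\end{lemma}
\begin{proof}
The color of $i$ never depends on her declaration. Let $S$ and $S'$ be her color classes in $\sigma^b$ under $\dd$ and $\dd'$. If $a\ne i$, then $S=S'$. If $a=i$, then $S=S_0\cup(B\cap F_i)$ and $S'=S_0\cup(B\cap D)$, where $S_0$ is her class when she declares no friends. Thus $S'\cap F_i\subseteq S\cap F_i$, and equality implies $S\subseteq S'$. In both cases $S$ dominates $S'$. The coalitions $C_b,C_b'$ are either $S,S'$ themselves or the components of $i$ in them, so Lemma~\ref{lem:dom} gives the first claim. In particular, $\ell\ge0$.

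For $j\ne i$, let $\mathcal A_j$ be the event that $a=i$, $i\in R$, $x_i=0$, $j\in B$, and $x_j=1$. It has probability $\varepsilon\beta/(4n)$. On $\mathcal A_j$, in both colorings, $i$ has color $0$, and $j$ has color $0$ exactly when $i$ declares her a friend. So, for both $b$, we have $j\in C_b\setminus C'_b$ if $j\in F_i\setminus D$, and $j\in C'_b\setminus C_b$ if $j\in D\setminus F_i$.

Let $z$ be the number of enemies of $i$ whose bit is $0$. On any $\mathcal A_j$ we have $|C_b\cap E_i|\le z$, since a truthful leader recolors none of her enemies. By~\eqref{eq:dom},
\[
\ell\ge\Bigl(1-\frac zn\Bigr)\sum_{j\in F_i\setminus D}\mathbf 1[\mathcal A_j]\,.
\]
For $j\in F_i$, the variable $z$ is independent of $\mathcal A_j$, and $\E[z]\le n/2$. This proves the first inequality, which implies the second if $h\ge1$. If $h=0$, pick $j\in D\setminus F_i$. Then~\eqref{eq:dom} gives $\ell\ge\mathbf 1[\mathcal A_j]/n$, and the second inequality follows again.
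\end{proof}

Only sampled agents can influence $\mu$. The next lemma shows that they gain nothing by raising it and little by lowering it. This is why class $0$ is kept together in $\pi^1$.

\begin{lemma}\label{lem:sample}
Fix $R$, $B$, and $a$ with $i\in R$. In expectation over the bits,
$0\le\E[u_i(C_0)-u_i(C_1)]\le1$.
\end{lemma}
\begin{proof}
We work with the truthful profile. Agent $i$ has color $x_i$ in both colorings. For $j\ne i$, let $p_b(j)=\Pr[j\in C_b]$. If $j^*=i$, then $j$ is a friend of $i$ and $p_0(j)=p_1(j)=1$. Otherwise, in each coloring, the color of $j$ is independent of $x_i$ and equals it with probability $1/2$. Hence $p_0(j)=p_1(j)$ for every friend $j$, and
\[
\E[u_i(C_0)-u_i(C_1)]=\frac1n\sum_{j\in E_i}\bigl(p_1(j)-p_0(j)\bigr)\le1\,.
\]
It remains to show that $p_1(j)\ge p_0(j)$ for each enemy $j$. Flipping all bits leaves $\pi^0$ unchanged, so $p_0(j)=\Pr[j\in C_0\mid x_i=1]$. Also, if $x_i=1$, then $C_0\subseteq C_1$, because $\sigma^1\ge\sigma^0$.

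If $j^*\in R$, then $\Pr[j\in C_1\mid x_i=1]\ge p_0(j)$ and $\Pr[j\in C_1\mid x_i=0]=\frac12\ge p_0(j)$, as required. If $j^*\notin R$, then $\pi^1$ does not depend on $x_{j^*}$, and so
\[
p_0(j)\le\Pr[j\in C_1\text{ and }x_{j^*}=1\mid x_i=1]=\tfrac12\Pr[j\in C_1\mid x_i=1]\le p_1(j)\,.\qedhere
\]
\end{proof}

Let $U_S$ and $U'_S$ be the expected utilities of $i$ from \Split\ under $\dd$ and $\dd'$, and put $\Lambda_S=U_S-U'_S$.

\begin{proposition}\label{prop:split}
$\Lambda_S\ge\frac12\E[\ell]\ge1/(8n^2L^3)$.
\end{proposition}
\begin{proof}
For a fixed seed, the difference between the two expected utilities is
\[
(1-\mu')\bigl(u_i(C_0)-u_i(C'_0)\bigr)+\mu'\bigl(u_i(C_1)-u_i(C'_1)\bigr)-(\mu-\mu')\bigl(u_i(C_0)-u_i(C_1)\bigr)\,.
\]
The first two terms add up to at least $\ell$. The factor $\mu-\mu'$ depends on the seed only through $R$. It is $0$ if $i\notin R$ and at most $h/\theta$ otherwise. Lemmas~\ref{lem:sample} and~\ref{lem:slack} now give
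\[
\Lambda_S\ge\E[\ell]-\frac{\varepsilon h}{\theta}=\E[\ell]-\frac{\varepsilon\beta h}{16n}\ge\frac12\E[\ell]\ge\frac{\varepsilon\beta}{8n^2}\,.\qedhere
\]
\end{proof}

We turn to the choice between $\WC$ and \Split. To change the number of active agents, $i$ must either take on enemies or give up friends. The slope of $\lambda$ is chosen so that this costs more than it yields. Write $t=t(\dd)$, $t'=t(\dd')$, $\lambda=\lambda(t)$, $\lambda'=\lambda(t')$, and $\lambda_*=\min\{\lambda,\lambda'\}$. Let $U_W$ and $U'_W$ be the utilities of $i$ in $\WC(\dd)$ and $\WC(\dd')$. Without the repair step, her expected utilities are
\[
V=\lambda U_W+(1-\lambda)U_S\qquad\text{and}\qquad V'=\lambda'U'_W+(1-\lambda')U'_S\,.
\]

\begin{proposition}\label{prop:ideal}
$V-V'\ge\frac12(1-\lambda_*)\Lambda_S$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:dom}, the coalition of $i$ in $\WC(\dd)$ dominates the one in $\WC(\dd')$, so $\Lambda_W=U_W-U'_W\ge0$. Put $M=\lambda_*\Lambda_W+(1-\lambda_*)\Lambda_S$. It suffices to prove $V-V'\ge M/2$. If $\lambda=\lambda'$, then $V-V'=M$. In the other cases we use the following fact. Under either profile, any two agents both have color $1$ in $\sigma^0$, and hence in $\sigma^1$, with probability at least $1/4$.

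\smallskip
\noindent\emph{Case 1: $\lambda'<\lambda$.} Then $t'>t$ and
\[
V-V'=M-(\lambda-\lambda')(U_S-U_W)\,.
\]
If $i$ is inactive in $\dd$, then $U_S\le0=U_W$ and we are done. Otherwise, let $K$ be the set of agents who are active in $\dd'$ but not in $\dd$. Then $K\subseteq D\setminus F_i$ and $k=|K|\ge t'-t$. Since $U_S\le|F_i|$ and $U_W\ge|F_i|-t/n$, inequality~\eqref{eq:slope} bounds the subtracted term by $k/(48n)$.

Suppose that $i$ and some $j\in K$ both have color $1$ in $\sigma^0$ under $\dd'$. Then $j\in C'_b$ for both $b$. Agent $i$ also has color $1$ under $\dd$, so $C_b$ is connected in $G$ and does not contain $j$. By~\eqref{eq:dom}, $\E[\ell]\ge k/(4n)$, and so $\Lambda_S\ge k/(8n)$. Likewise $\Lambda_W\ge k/n$. Thus $M\ge k/(8n)$, which is at least twice the subtracted term.

\smallskip
\noindent\emph{Case 2: $\lambda'>\lambda$.} Then $t'<t$, $t'<n/4$, and
\[
V-V'=M-(\lambda'-\lambda)(U'_W-U'_S)\,.
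\]
Let $K$ be the set of friends $j\in F_i$ such that $i$ or $j$ is inactive in $\dd'$, and let $k=|K|$. Every agent who is active in $\dd$ but not in $\dd'$ lies in $K\cup\{i\}$. If $i$ is such an agent, then $K=F_i\ne\emptyset$. Hence $k\ge1$ and $t-t'\le k+1\le2k$. Since $U'_W\le t'$ and $U'_S\ge-1$, inequality~\eqref{eq:slope} bounds the subtracted term by $(t-t')/48\le k/24$.

An enemy of $i$ who is active in $\dd$ is incident to an arc not declared by $i$, so she is active in $\dd'$ too. Therefore, a coalition of $i$ that is connected in $G$ contains at most $t'<n/4$ of her enemies. Suppose that $i$ and some $j\in K$ both have color $1$ in $\sigma^0$ under $\dd$. Then, for both $b$, the coalition $C_b$ is connected in $G$ and contains $j$, while $C'_b$ is connected in $G'$ and does not. By~\eqref{eq:dom}, $\E[\ell]\ge\frac34\cdot\frac k4$, and so $\Lambda_S\ge3k/32$. Likewise $\Lambda_W\ge3k/4$. Thus $M\ge3k/32>k/12$, again at least twice the subtracted term.
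\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every step takes polynomial time.

\emph{Strategyproofness.} Utilities lie in $[-1,n-1]$, and \Split\ is only run when $f\ge\kappa n$. By Lemma~\ref{lem:rare}, the repair step changes each of $V$ and $V'$ by at most $(1-\lambda_*)n^{-4}$. By Propositions~\ref{prop:split} and~\ref{prop:ideal}, the lie lowers the expected utility of $i$ by at least
\[
(1-\lambda_*)\Bigl(\frac1{16n^2L^3}-\frac2{n^4}\Bigr)\ge0\,.
\]

\emph{Welfare.} The first branch is only taken when $t(\dd)<n/4$. In that case Lemma~\ref{lem:welfare} gives $\SW(\WC(\dd))\ge\max\{3f/4,f-n\}\ge\gamma(f)f$. The output of \Split\ is only returned if its welfare is at least $\gamma(f)f$, and $\varphi(\dd)$ meets this bound by Lemma~\ref{lem:fallback}. Since $\opt\le f$, the ex-post ratio is at most $1/\gamma(f)$. This is at most $4+o(1)$ in general, and it is $1+o(1)$ for $f\ge64nL^3$. Finally, if $f<\kappa n$, the output is always $\WC(\dd)$, whose welfare is at least $f(1-f/n)$.
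\end{proof}

\section{Expected ratios below 4}

The analyses in~\cite{FKV22,FFV25} compare the welfare with $f$. No such comparison can go below $4$, since a star with one arc per leaf has $\opt=(\frac14+o(1))f$. We improve on it by showing that agents of high degree, who make the random split perform badly, also lower the optimum.

\begin{theorem}\label{thm:exp}
Mechanism~\ref{mech:main} has expected ratio $15/4+o(1)$.
\end{theorem}

\begin{mechanism}\label{mech:univ}
Return $\WC(\dd)$ with probability $1/5$, and run \randMech\ otherwise.
\end{mechanism}

\begin{theorem}\label{thm:univ}
Mechanism~\ref{mech:univ} is universally SP and has expected ratio $10/3+o(1)$.
\end{theorem}

For a coloring $\sigma\in\{0,1\}^{\agents}$, let $e(\sigma)$ be the number of monochromatic arcs, and let $r_c(\sigma)$ be the number of edges in a spanning forest of color class $c$. The components of class $c$ satisfy $\sum_C|C|(|C|-1)\le r_c^2+r_c$, and $r_0+r_1\le e$. By~\eqref{eq:sw}, the partition into the components of the two classes has welfare at least
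\[
\Phi(\sigma)=e(\sigma)-\frac{r_0(\sigma)^2+r_1(\sigma)^2}{n}\,.
\]
For a uniformly random coloring $x$, put $\bar r=\E[r_1(x)]$. By symmetry,
\begin{equation}\label{eq:phi}
\E[\Phi(x)]=\frac f2-\frac{2\bar r^2}{n}-\frac{2\operatorname{Var}[r_1(x)]}{n}\,.
\end{equation}
Let $\alpha=f/n$. The number $r_1$ is at most the number of arcs in class $1$. It is also at most the number of agents of color $1$ who have a neighbor of color $1$. By concavity,
\begin{equation}\label{eq:rank}
\bar r\le\frac f4\qquad\text{and}\qquad \bar r\le\frac12\sum_{j\in\agents}\bigl(1-2^{-|N(j)|}\bigr)\le\frac n2\bigl(1-4^{-\alpha}\bigr)\,.
\end{equation}

Call an agent a \emph{hub} if she has more than $\sqrt n$ neighbors. Let $P$ be the number of ordered pairs of distinct non-hubs that have a hub as a common neighbor.

\begin{lemma}\label{lem:hubs}
If $f\le3n$, then $\opt\le f-\frac{P}{2n}+3$ and $\operatorname{Var}[r_1(x)]\le\frac P{16}+O(n^{3/2})$.
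\end{lemma}
\begin{proof}
Suppose that an optimal partition cuts $m$ arcs. At most $m$ non-hubs are separated from a neighboring hub. Every pair counted by $P$ that avoids these agents lies within a coalition. Hence $\sum_C|C|(|C|-1)\ge\max\{0,P-2mn\}\ge P/2-mn$, and~\eqref{eq:sw} gives
$\opt\le(f-m)+3-\frac P{2n}+m$.

For the variance, let $\Delta_v$ be the increase in $r_1$ when $x_v$ changes from $0$ to $1$. It equals the number of components of class $1$, with $v$ removed, that contain a neighbor of $v$. In particular, $\Delta_v\le|N(v)|$. The Poincar\'e inequality on the cube~\cite{OD14} gives
\[
\operatorname{Var}[r_1(x)]\le\frac14\sum_{v\in\agents}\E[\Delta_v^2]\,.
\]
As $\sum_v|N(v)|\le6n$, the non-hubs contribute $O(n^{3/2})$, and there are at most $6\sqrt n$ hubs.

For a hub $v$, let $Y_v$ count the non-hubs of color $1$ in $N(v)$ that are adjacent to no hub of color $1$ other than $v$. Each component counted by $\Delta_v$ contains a hub or such an agent, so $\Delta_v\le Y_v+6\sqrt n$. Since $\Delta_v,Y_v\le|N(v)|$, it follows that $\Delta_v^2\le Y_v(Y_v-1)+(12\sqrt n+1)|N(v)|$. Now take two distinct non-hubs with exactly $c\ge1$ hubs as common neighbors. For each of these hubs $v$, both agents are counted by $Y_v$ with probability at most $\frac14\cdot2^{1-c}$. Since $c\,2^{1-c}\le1$, the sum of $\E[Y_v(Y_v-1)]$ over the hubs is at most $P/4$. The bound follows.
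\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The first branch yields at least $3f/4$, and the repair step can only raise the welfare. So it suffices to analyze \Split\ for $f\ge\kappa n$.

Let $f>3n$. In the event of Lemma~\ref{lem:rare}, Lemma~\ref{lem:welfare} gives $\SW(\pi^0)\ge(\frac12-\delta)f-(\frac12+\delta)n\ge(\frac13-2\delta)f$, and $\pi^1$ meets this bound whenever it can be returned. Outside this event the welfare is at least $-n$. The expected ratio is thus at most $3+o(1)$.

Now let $\kappa n\le f\le3n$, so that $\mu=0$. The coloring $\sigma^0$ differs from $x$ only on $B$. Recoloring agents of $B$ changes each of $e,r_0,r_1$ by at most $\sum_{j\in B}\deg(j)$, and so changes $\Phi$ by at most five times as much. Hence $\E[\SW(\pi^0)]\ge\E[\Phi(x)]-10\beta f$.

We claim that $2\bar r^2/n\le7f/30$. For $\alpha\le28/15$, this follows from the first bound in~\eqref{eq:rank}. For $\alpha\ge28/15$, the second bound reduces it to $(1-4^{-\alpha})^2\le7\alpha/15$. This holds at $\alpha=28/15$, since $13<4^{28/15}<14$ and $(13/14)^2<196/225$. From there on, the derivative of the left side is at most $2\ln4/13<7/15$, which proves the claim. By~\eqref{eq:phi} and Lemma~\ref{lem:hubs},
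\[
\E[\SW(\pi^0)]\ge\frac4{15}f-\frac P{8n}-o(f)\ge\frac4{15}\Bigl(f-\frac P{2n}\Bigr)-o(f)\ge\frac4{15}\opt-o(f)\,.
\]
Since $\opt=\Omega(f)$ by Lemma~\ref{lem:fallback}, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Universal strategyproofness follows from Lemma~\ref{lem:dom}. If $f\le n^{3/4}$, then $r_0,r_1\le f$ gives $\E[\Phi(x)]\ge(\frac12-o(1))f$, while $\WC$ yields $(1-o(1))f$. If $f>3n$, then $\WC$ yields at least $2f/3$. The larger side of \randMech\ has expected size $n/2+O(\sqrt n)$, so by Lemma~\ref{lem:welfare} it yields at least $(\frac13-o(1))f$. Both cases are within the claimed ratio.

Let $n^{3/4}<f\le3n$. By~\eqref{eq:phi},~\eqref{eq:rank}, and Lemmas~\ref{lem:welfare} and~\ref{lem:hubs}, the expected welfare is at least $g(\alpha)f-\frac P{10n}-O(\sqrt n)$, where
\[
g(\alpha)=\frac45\Bigl(\frac12-\min\Bigl\{\frac\alpha8,\frac1{2\alpha}\Bigr\}\Bigr)+\frac15\max\Bigl\{1-\alpha,1-\frac1\alpha\Bigr\}\,.
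\]
On the intervals $(0,1]$, $[1,2]$, and $[2,3]$, the value $10g(\alpha)$ equals $6-3\alpha$, $6-\alpha-2/\alpha$, and $6-6/\alpha$, respectively. Each is at least $3$ on its interval. So the expected welfare is at least $\frac3{10}(f-\frac P{2n})-O(\sqrt n)\ge(\frac3{10}-o(1))\opt$.
\end{proof}

\section{A lower bound on the ex-post ratio}

Theorem~\ref{thm:main} is asymptotically optimal on very sparse and on dense profiles. In between, a constant loss is unavoidable, regardless of running time.

\begin{theorem}\label{thm:lower}
Let $\rho<2\sqrt2-1$ and let $n$ be large enough. No mechanism that is SP in expectation has ex-post ratio $\rho$ on the profiles with $n-1\le f\le2n$.
\end{theorem}
\begin{proof}
Let $b=1-1/\sqrt2$. Partition the agents into $\{p\}$, $\{z\}$, $X$, and $Y$, with $|Y|=\lfloor bn\rfloor$. The agents of $X$ declare $\{z\}$, those of $Y$ declare $\{p\}$, and $z$ declares no friends. Agent $p$ declares $\{z\}$ in the profile $\dd$, and declares $X$ in the profile $\dd'$. By~\eqref{eq:sw}, a coalition with $c$ agents and at most $c-1$ arcs has welfare at most $(c-1)(n+1-c)/n\le n/4$. A coalition that avoids $p$ and $z$ contains no arcs.

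Under $\dd$, the graph is a tree, so any partition that keeps $p$ and $z$ together has welfare at most $n/4$. Putting $p$ with $Y$, and $z$ with $\lfloor n/2\rfloor$ agents of $X$, yields $(\frac14+b-b^2)n-O(1)$. Since $1+4b-4b^2=2\sqrt2-1$, a mechanism with ex-post ratio $\rho$ always separates $p$ from $z$.

Under $\dd'$, any partition that separates $p$ from $z$ has welfare at most $n/2$, because both of their coalitions induce forests. The coalition $X\cup\{p,z\}$ yields $(1-b^2)n-O(1)$. Since $2(1-b^2)=2\sqrt2-1$, the mechanism always keeps $p$ and $z$ together.

If $F_p=\{z\}$, then $p$ gets utility at most $0$ by telling the truth, and positive utility by declaring~$X$.
\end{proof}

\section{A deterministic mechanism for sparse instances}

The mechanism $\WC$ has linear ratio even if nobody has more than one friend. On a directed path its welfare is below $1$, whereas pairing consecutive agents yields about $n/2$. We show that such instances do not require randomization. The idea is to grant friendships in a fixed order until one coalition of a prescribed size is full. As this size is fixed, an agent cannot reduce her number of enemies by changing when it fills up.

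Let $n\ge4$ and $q=\lfloor n/4\rfloor$. Let $A_k$ be the set of endpoints of the arcs declared by agents $1,\dots,k$, with $A_0=\emptyset$. A profile is \emph{saturated} if $|A_n|\ge q$.

\begin{mechanism}\label{mech:det}
If $\dd$ is not saturated, return $\WC(\dd)$. Otherwise, let $p$ be the first agent with $|A_p|\ge q$. Extend $A_{p-1}\cup\{p\}$ to a set $T$ of exactly $q+1$ agents, using first members of $D_p$ and then other agents, each in order of index. Return $T$ as a coalition and all other agents as singletons.
\end{mechanism}

\begin{theorem}\label{thm:det}
For $n\ge4$, Mechanism~\ref{mech:det} is deterministic, runs in polynomial time, and is SP. On profiles with $f$ arcs, its ratio is at most $\max\{4/3,\,16f/(n-3)\}$.
\end{theorem}

Strategyproofness holds on the full domain. Only the ratio depends on the number of arcs.

\begin{proof}
The running time is clear. Since $D_p\ne\emptyset$ and $|A_{p-1}\cup\{p\}|\le q$, the set $T$ contains a member of $D_p$.

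\emph{Strategyproofness.} Let $i$ be truthful in $\dd$ and lie in $\dd'$. If $|A_{i-1}|\ge q$, her declaration is ignored, so assume $|A_{i-1}|<q$. Call a set \emph{admissible} if it has $q+1$ members and contains $A_{i-1}\cup\{i\}$. In a saturated profile we have $p\ge i$, so the coalition of $i$ is a singleton or is admissible. It is admissible whenever she declares a friend.

Suppose that $\dd$ is not saturated. Then $i$ is with all her friends, in a coalition of at most $q$ agents. If $\dd'$ is not saturated either, Lemma~\ref{lem:dom} applies. If $\dd'$ is saturated, then she declared a friend in $\dd'$, so her coalition has $q+1$ agents and she is worse off.

Suppose that $\dd$ is saturated and $F_i=\emptyset$. A lie only adds arcs, so it places her with $q$ enemies, which is no improvement.

Suppose that $\dd$ is saturated and $F_i\ne\emptyset$. Then either $F_i\subseteq T$, or $p=i$ and $T\setminus(A_{i-1}\cup\{i\})\subseteq F_i$. In both cases $u_i(T)>0$, and no admissible set contains more friends of $i$ than $T$ does. A profitable lie must therefore give her a coalition that is neither a singleton nor admissible. So $\dd'$ is not saturated, $i\in A'_n$, and her coalition lies in $A'_n$. Some friend $j$ lies outside $A'_n$, since otherwise $A_n\subseteq A'_n$. Then $A'_n\cup\{j\}$ extends to an admissible set. Hence her coalition under $\dd'$ contains fewer friends than $T$, and the lie is not profitable.

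\emph{Welfare.} If $\dd$ is not saturated, Lemma~\ref{lem:welfare} gives welfare at least $3f/4$. Otherwise, at least $q$ members of $T$ are endpoints of arcs within $T$, so $T$ contains at least $q/2$ arcs. By~\eqref{eq:sw} and $|q-\frac{n-1}4|\le\frac12$, the welfare is at least
\[
\frac{q(n-1-2q)}{2n}\ge\frac{(n-1)^2-4}{16n}\ge\frac{n-3}{16}\,.
\]
The claim follows from $\opt\le f$.
\end{proof}

For $f\ge17n/16$, the ratio of $\WC$ is at most $f/(f-n)\le17$. Thus, on every profile, one of two fixed deterministic SP mechanisms is a $(17+o(1))$-approximation.

\section{Conclusions}
Under $\FA$ preferences, a $(4+o(1))$-approximation on every run is compatible with strategyproofness in expectation, and the expected ratio of SP mechanisms can be brought down to $10/3+o(1)$. The best asymptotic ex-post ratio lies between $2\sqrt2-1$ and $4$, and we leave this gap open.

The incentives of Mechanism~\ref{mech:main} rely on agents who maximize expected utility for the values $1$ and $-1/n$, whereas those of Mechanisms~\ref{mech:univ} and~\ref{mech:det} only use the ordinal preferences. It would be interesting to obtain a constant ex-post ratio on all profiles when truth-telling must stochastically dominate every lie. For deterministic SP mechanisms, sparse and dense profiles can now each be handled with a constant ratio. The remaining question is whether a single mechanism can handle both.

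\appendix
\section{Appendix}
\subsection{The repair step is rare: Proof of Lemma~\ref{lem:rare}}\label{app:rare}

We use the following standard inequalities.
\begin{itemize}
\item \emph{Chernoff}~\cite{DP09}. If $Z$ is a sum of independent variables with values in $[0,w]$, then $\Pr[Z\ge y]\le2^{-y/w}$ for $y\ge6\E[Z]$, and $\Pr[Z<\E[Z]/2]\le e^{-\E[Z]/(8w)}$.
\item \emph{Hoeffding}~\cite{DP09}. For independent uniform signs $s_j$ and $y>0$, we have $\Pr[\sum_jw_js_j\le-y]\le\exp(-y^2/(2\sum_jw_j^2))$.
\item \emph{Hypercontractivity}~\cite{OD14}. A polynomial $Z$ of degree at most $2$ in independent uniform signs satisfies $\E[Z^{12}]\le11^{12}\,\E[Z^2]^6$.
\end{itemize}
We show that each of (a), (b), and (c) fails with probability $o(n^{-5})$.

\paragraph{Part (a).}
By the Chernoff bound, $|B|\le6\beta n$ except with probability $2^{-6\beta n}$. Condition on such a set $B$, on $a$, and on $x_a$. The set $Q=\{a\}\cup(B\cap D_a)$ has at most $7\beta n$ members. Let $s_j=1$ if $\sigma^0(j)=x_a$, and $s_j=-1$ otherwise. Then $s_j=1$ on $Q$, and the remaining signs are independent and uniform. For $j\notin Q$, let $w_j\le14\beta n$ be the number of arcs between $j$ and $Q$. Summing $(1+s_js_k)/2$ over all arcs $(j,k)$ gives
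\[
f_{\pi^0}\ge\frac{f+Z_1+Z_2}2\,,\qquad\text{where}\qquad Z_1=\sum_{j\notin Q}w_js_j\,,\qquad Z_2=\sum_{\substack{\text{arcs }(j,k)\\ j,k\notin Q}}s_js_k\,.
\]
Since $\sum_jw_j^2\le14\beta nf$ and $f\ge\kappa n$, Hoeffding's inequality gives
\[
\Pr[Z_1\le-\delta f]\le\exp\Bigl(-\frac{\delta^2f}{28\beta n}\Bigr)\le\exp\bigl(-\kappa L^{3/2}/28\bigr)=o(n^{-5})\,.
\]
Each pair of agents carries at most two arcs, so $\E[Z_2^2]\le2f$. Hypercontractivity and Markov's inequality give
\[
\Pr[Z_2\le-\delta f]\le\frac{11^{12}(2f)^6}{(\delta f)^{12}}=O(L^3n^{-6})\,.
\]
Outside these events, $f_{\pi^0}\ge(\frac12-\delta)f$. Each color class has at most $\frac12(n+|Q|+|\sum_{j\notin Q}s_j|)$ members, and $|Q|\le\delta n$ for large $n$. By Hoeffding's inequality, this exceeds $(\frac12+\delta)n$ with probability at most $2e^{-\delta^2n/2}$.

\paragraph{Part (b).}
If $f\le\theta$, then $\mu=0$. Otherwise, let $Z=\sum_{j\in R\cup B}\deg(j)$. This is a sum of independent variables in $[0,2n]$, and $\E[Z]=2(\varepsilon+\beta)f\le4\varepsilon f$. Hence
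\[
\Pr[Z\ge24\varepsilon f]\le2^{-12\varepsilon f/n}\le2^{-192L}\,.
\]
Every agent of color $0$ in $\sigma^1$ lies in $R\cup B$, so $\pi^1$ cuts at most $Z$ arcs. If $Z<24\varepsilon f$, then Lemma~\ref{lem:welfare} and $n\le\varepsilon f$ give $\SW(\pi^1)\ge f-24\varepsilon f-n\ge(1-25\varepsilon)f$.

\paragraph{Part (c).}
If $f\ge64nL^3$, then $f_R$ is a sum of independent variables in $[0,n]$ with mean $\varepsilon f\ge4\theta$. Therefore $\Pr[f_R<2\theta]\le e^{-\varepsilon f/(8n)}\le e^{-8L^2}$, and $f_R\ge2\theta$ implies $\mu=1$.

\medskip
Finally, suppose that (a), (b), and (c) hold. If \Split\ returns $\pi^1$, its welfare is at least $(1-25\varepsilon)f\ge\gamma(f)f$ by (b). If it returns $\pi^0$, then $f<64nL^3$ by (c). In that case (a) and Lemma~\ref{lem:welfare} give $\SW(\pi^0)\ge(\frac12-\delta)^2f\ge(\frac14-\delta)f=\gamma(f)f$. \qed

\end{document}
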